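# The minimal cost of epidemic control in presence of fast contact dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinetic epidemic models describe social restrictions as a control on the number of daily contacts. The cost of a restriction is usually evaluated after closing the model with its Gamma equilibrium, that is, after sending the relaxation time $\tau$ to zero. We optimize first, in the SEIAR model of Dimarco, Toscani and Zanella, with shape parameter $\lambda>1$, a fixed time horizon and the quadratic control penalty of that model. With the uniform control weight, the least effort achieving a prescribed reduction of infections has exact order $\tau^{6/(\lambda-1)}$. With the selective weight it stays bounded away from zero. For trajectories whose mean contacts stay away from zero, we also identify the sharp constant through an explicit macroscopic functional. It is attained asymptotically by holding a fraction of order $\tau$ of the population near zero contacts. If the amplitude of the control is bounded, this gain persists for $\lambda<3$ and disappears for $\lambda>3$.

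## 1 Introduction

Non-pharmaceutical interventions slow an epidemic by reducing contacts. Since contacts are unevenly distributed, the price of a given result depends on whom the intervention addresses. A comparison between strategies therefore needs a benchmark: the least price that any strategy must pay.

The kinetic models of [1] are a natural setting for this question. Each compartment carries a distribution of contacts, which relaxes on a time scale $\tau$ to a Gamma density of shape $\lambda$. Following the approach of [2], Dimarco, Toscani and Zanella [3] added a control with a weight $W$. They derived an instantaneous feedback, closed the system as $\tau\to0$, and compared the uniform weight $W=1$ with a selective weight proportional to the number of contacts. Later works treat uncertain contact dynamics [4], overpopulated tails [5] and individual-based transmission [6]. These works study particular feedbacks, and instantaneous feedbacks are in general suboptimal [7]. We know of no earlier determination of the least cost over all controls in the kinetic model.

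In this work we determine its behaviour as $\tau\to0$. We take $\lambda>1$, a fixed horizon, and weights $W=(x/m)^p$ with $0\le p\le1$, where $x$ is the number of contacts and $m$ its mean. The two cases of [3] are $p=0$ and $p=1$. We call *effort* the part of the cost of [3] that penalizes the control. In the closed model it does not depend on $\tau$. We prove that, for $p<1$, the least effort needed to avert a prescribed fraction of the infections has exact order
$$\tau^{(6-4p)/(\lambda-1)},$$
whereas for $p=1$ it does not tend to zero. In particular, for the uniform weight and $\lambda>2$, optimization and closure do not commute. The lower bounds cover controls of either sign, with arbitrary dependence on time, contacts and compartment.

The gain comes from the least connected agents. A small reservoir of them is held near $x=0$. Everyone else relaxes towards a mean that includes the reservoir, and is dragged down with it. For $p<1$, and as long as the means stay positive, we compute the $\Gamma$-limit of the rescaled effort. It charges only the rate at which the reservoir is filled.

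Several ideas used here have precedents. The influence of a vanishing minority is familiar from zealots in voter models [8] and from control through leaders [9]; here the minority must be recruited, and recruitment sets the price. A small set that survives in a limit through its capacity recalls [10]. Our basic inequality is a verification argument of the kind used for exit problems in stochastic control [11]. Other limits of mean-field control problems are studied in [12, 13].

## 2 Modeling the cost of social restrictions

### 2.1 The controlled SEIAR system

Let $\mathcal C=\{S,E,I,A,R\}$, and let $f_i(x,t)$ be the distribution of contacts $x\ge0$ in compartment $i\in\mathcal C$. We write $\langle\varphi,f_i\rangle$ for the integral of $\varphi$ against $f_i$, and set
$$N_i=\langle1,f_i\rangle,\quad M_i=\langle x,f_i\rangle,\quad m_i=M_i/N_i,\quad \Lambda=\beta_IM_I+\beta_AM_A,\quad f=\sum_if_i .$$
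After absorbing the diffusion constant into $\tau$, the model of [3] reads
$$\partial_tf_i=P_i-\partial_x(b_if_i)+\frac1\tau\partial_x\Big[\partial_x(xf_i)+\lambda\Big(\frac x{m_i}-1\Big)f_i\Big],\tag{1}$$
with no-flux boundary conditions. The transitions are $\mathbf P=\zeta\Lambda xf_S+G\mathbf f$, where $\zeta=(-1,1,0,0,0)^\top$ and
$$G\mathbf f=\big(0,\ -\gamma_Ef_E,\ \xi\gamma_Ef_E-\gamma_If_I,\ (1-\xi)\gamma_Ef_E-\gamma_Af_A,\ \gamma_If_I+\gamma_Af_A\big)^\top .$$
The rates $\beta_i,\gamma_i$ are positive and $\xi\in[0,1]$. Note that $\sum_iP_i=0$.

Interactions occur with frequency $1/x$, so a control $v_i(x,t)$ with weight $W=(x/m_i)^p$ produces the drift $b_i=Wv_i/x$. The feedback of [3] is $v_i=-W(x-x_{T,i})/\nu$. Its cost [3, Remark 2.1] is the integral of $\frac12(x-x_{T,i})^2+\frac\nu2v_i^2$ against the equilibrium. We evaluate the control term on the actual distribution and define the effort
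$$\mathcal E=\sum_i\int_0^T\langle v_i^2,f_i\rangle\,dt=\sum_i\int_0^Tm_i^{2p}\langle x^ab_i^2,f_i\rangle\,dt,\qquad a=2-2p .$$

Throughout, $\lambda>1$, $T>0$ and $p\in[0,1]$ are fixed. The initial data $f_i^0$ do not depend on $\tau$, have positive masses summing to one, and satisfy $\langle x^{1-\lambda}+x^2,f_i^0\rangle<\infty$. Gamma equilibria satisfy this condition.

We call $(\mathbf f,\mathbf b)$ an *admissible pair* if the following hold.

- The $f_i(t)$ are narrowly continuous nonnegative measures on $[0,\infty)$, with $f_i(0)=f_i^0$ and no atom at $0$ for a.e. $t$.
- $N_i$ and $M_i$ are positive, the $b_i$ are Borel, and $\mathcal E$ and $\int_0^T\langle x^2+|b_i|,f_i\rangle dt$ are finite.
- For every $\varphi\in C^1[0,\infty)\cap C^2(0,\infty)$ with $\varphi'$ and $x\varphi''$ bounded, $\langle\varphi,f_i\rangle$ is absolutely continuous and
$$\frac d{dt}\langle\varphi,f_i\rangle=\Big\langle\frac1\tau L_{m_i}\varphi+b_i\varphi',f_i\Big\rangle+\langle\varphi,P_i\rangle,\qquad L_m\varphi=x^{1-\lambda}(x^\lambda\varphi')'-\frac{\lambda x}m\varphi' .\tag{2}$$

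The *trajectory* of the pair is $z^\tau=(\mathbf N,\mathbf M)$. It belongs to $\mathcal X=C([0,T];(0,\infty)^{10})$, which we endow with uniform convergence.

### 2.2 A macroscopic problem with a reservoir

The local equilibria of (1) are
$$f_i^\infty=D_i\,x^{\lambda-1}e^{-\lambda x/m_i},\qquad D_i=\frac{N_i}{\Gamma(\lambda)}\Big(\frac\lambda{m_i}\Big)^\lambda .$$
For $p<1$ we set
$$n=\lambda+a,\qquad q=\frac n{\lambda-1},\qquad\delta=\tau^{2/(\lambda-1)},\qquad\kappa=\frac{6-4p}{\lambda-1},$$
so that $\delta^{\lambda-1}=\tau^2$ and $\delta^{1+a}=\tau^\kappa$.

These scales have a heuristic explanation. An agent near $x=0$ has spontaneous drift $\lambda/\tau$, so holding a mass $\tau\rho_i$ there removes $\lambda\rho_i$ contacts per unit time. Agents reach the level $\delta$ at a rate of order $\delta^{\lambda-1}/\tau=\tau$, just enough to fill such a reservoir. Bringing them from $\delta$ to $0$ costs about $\delta^{1+a}/\tau$ per unit mass.

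We thus consider the system
$$\dot{\mathbf N}=\zeta\Lambda M_S+G\mathbf N,\qquad\dot{\mathbf M}=\frac{\lambda+1}\lambda\,\zeta\Lambda m_SM_S+G\mathbf M-\lambda\rho,\tag{3}$$
with the initial values given by $\mathbf f^0$. For $\rho=0$ it is the uncontrolled closed model, whose solution we denote by $z^\circ\in\mathcal X$. We extend $\rho$ by zero to $t<0$ and define the net inflow into the reservoirs as the distribution
$$j=\dot\rho-G\rho\qquad\text{on }(-\infty,T).$$
We also need the quantities
$$\Phi(y)=\int_y^\infty\frac{\eta^a\,d\eta}{1+\eta^n},\qquad\Phi_0=\Phi(0)=\frac\pi{n\sin(\pi(1+a)/n)},\qquad Z_*=\frac{1+a}n\Phi_0 .$$

Suppose that $z\in\mathcal X$ solves (3) with a bounded $\rho\ge0$, and that each $j_i$ is a Radon measure whose positive part $j_i^+$ is absolutely continuous. Then we put
$$\mathcal I(z)=c_*\sum_i\int_0^Tm_i^{2p}\,D_i^{1-q}\,(j_i^+)^q\,dt,\qquad c_*=4(\lambda-1)\Phi_0Z_*^{q-1}.\tag{4}$$
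For all other $z\in\mathcal X$ we put $\mathcal I(z)=+\infty$.

**Theorem 1.** *Let $0\le p<1$ and let $\tau\to0$.*

**(a)** *If a sequence of admissible pairs satisfies $\mathcal E\le K\tau^\kappa$ and $m_i\ge\underline m$, with fixed $K,\underline m>0$, then a subsequence of the trajectories converges in $\mathcal X$.*

**(b)** *If a sequence of admissible pairs satisfies $z^\tau\to z$ in $\mathcal X$, then $\liminf\tau^{-\kappa}\mathcal E\ge\mathcal I(z)$.*

**(c)** *If $\mathcal I(z)<\infty$, there are admissible pairs, for all small $\tau$, with $z^\tau\to z$ and $\tau^{-\kappa}\mathcal E\to\mathcal I(z)$. Their drifts are nonpositive, Lipschitz in $x$, and supported in intervals that shrink to $\{0\}$. If $\lambda<3-2p$, one can also require $\sup|v_i|\to0$.*

Parts (a) and (b) are proved in Section 3 and part (c) in Section 4. The consequences for containment are drawn in Section 5.

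## 3 Observable effects of inexpensive restrictions

We call a sequence of admissible pairs, with $\tau\to0$, *confined* if they are defined on intervals $[0,T_\tau]\subset[0,T]$ with $T_\tau\to T_*$, and satisfy there $\underline m\le m_i\le\overline m$ for fixed positive constants. Then $\Lambda$ is bounded and $\dot N_i\ge-CN_i$, so the masses are bounded below.

Constants $c,C$ do not depend on $\tau$, and we pass to subsequences without mention. The trajectory $z^\tau$ is kept constant after $T_\tau$. The symbol $\rightharpoonup$ denotes convergence against continuous functions with compact support in $(-\infty,T_*)$, the converging quantities being extended by zero to $t<0$.

### 3.1 Local equilibrium

**Lemma 1.** *Consider a confined sequence with bounded effort. Suppose that, for some $\rho\in L^\infty(0,T)$,*
$$\int_0^t\big(\langle b_i,f_i\rangle+\lambda\rho_i\big)dt'\to0\quad\text{uniformly for }t\le T_\tau.\tag{5}$$
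*Then $z^\tau$ converges uniformly to a function $z$ that solves (3) on $[0,T_*]$. Moreover $f_i\,dt\to f_i^\infty dx\,dt$ narrowly, together with the second moments in $x$, on each time interval $[0,T']$ with $T'<T_*$.*

*Proof.* Let $x_1\ge1$. Let $u$ be smooth and bounded, with $u=0$ on $[0,x_1]$ and $0\le u'\le1$, and put $\varphi=\int_0^xu$. Then
$$\varphi\le xu,\qquad|b_i|u\le x^ab_i^2+xu,\qquad L_{m_i}\varphi\le(1+\lambda)x\mathbf 1_{x>x_1}-\frac\lambda{\overline m}xu .$$
Summing (2) over $i$ gives, for small $\tau$,
$$\tau\frac d{dt}\langle\varphi,f\rangle+\frac\lambda{2\overline m}\langle xu,f\rangle\le(1+\lambda)\langle x\mathbf 1_{x>x_1},f\rangle+\tau\sum_i\langle x^ab_i^2,f_i\rangle .$$
Take $x_1=1$, use $\langle x,f\rangle\le\overline m$ and Gronwall's lemma, and let $u\uparrow(x-1)_+$. This yields $\sup_t\langle x^2,f\rangle\le C$. Integrating the same inequality for general $x_1$ then gives
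$$\int_0^{T_\tau}\langle x(x-x_1)_+,f\rangle dt\le C/x_1+C\tau .\tag{6}$$

The terms $\langle1,P_i\rangle$ and $\langle x,P_i\rangle$ are now bounded. By (5), $z^\tau$ differs by $o(1)$ from an equi-Lipschitz family, so it converges uniformly. By (6), the measures $f_i\,dt$ converge with their second moments to some $\bar f_i(t)\,dt$, where $\bar f_i(t)$ has mass $N_i$ and first moment $M_i$.

Multiply (2) by $\tau$ and take $\varphi'=u\in C_c^\infty(0,\infty)$. In the limit, $\langle xu'+\lambda(1-x/m_i)u,\bar f_i(t)\rangle=0$ for a.e. $t$. This first-order equation shows that $\bar f_i$ is a multiple of $f_i^\infty$ on $(0,\infty)$. The first moment forces the multiple to be one, and no mass is left at $0$. Hence $\langle x^2,\bar f_S\rangle=\frac{\lambda+1}\lambda m_SM_S$, and (3) follows from (2) with $\varphi=1,x$. ∎

**Remark 3.1.** Under the hypotheses of Lemma 1, $z^\tau(T_\tau)\to z(T_*)$. Suppose that $T_\tau$ is the first time at which a mean reaches a given barrier, or $T$ if there is none. If the limiting means avoid the barrier on $[0,T_*]$, then $T_\tau=T$ for small $\tau$.

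To verify (5), fix a smooth $\Psi$ with $\Psi(0)=0$, $0\le\Psi'\le1$, $\Psi'=1$ on $[0,1]$ and $\Psi'=0$ on $[2,\infty)$. For $0<d\le1$ put $\psi_d=d\,\Psi(x/d)$. Since $0\le\psi_d\le2d$, equation (2) gives
$$\Big|\int_0^t\Big\langle b_i+\frac1\tau L_{m_i}\psi_d,f_i\Big\rangle dt'\Big|\le Cd+\int_0^t\langle|b_i|\mathbf 1_{x\ge d},f_i\rangle dt'.\tag{7}$$
Here $L_{m_i}\psi_d=\chi_0(x/d)+O(d)\mathbf 1_{x\le2d}$, where $\chi_0=y\Psi''+\lambda\Psi'$ is supported in $[0,2]$ and $\chi_0(0)=\lambda$.

The next lemma controls the distributions near the origin.

**Lemma 2.** *Let $C_0\ge1$, let $w_i(x,t)$ be bounded functions with $0\le w_i\le C_0x^{1-\lambda}$, and let $\|F\|_{L^1}\le C_0$. Suppose that for each $\ell\in(0,1]$ an absolutely continuous function $Y_\ell\ge0$ on $[0,T_\tau]$ satisfies $Y_\ell(0)\le C_0$ and*
$$\dot Y_\ell\le C_0Y_\ell+F+\sum_i\Big\langle w_i\Big(C_0-\frac{\mathbf 1_{x\le\ell}}{C_0\ell}\Big),f_i\Big\rangle .$$
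*Then, with $C$ depending only on $C_0,\lambda,T$,*
$$Y_\ell\le C,\qquad\int_0^{T_\tau}\langle w_i,f_i\rangle dt\le C,\qquad\int_0^{T_\tau}\langle w_i\mathbf 1_{x\le\ell},f_i\rangle dt\le C\ell .\tag{8}$$

*Proof.* For $\ell=1/(2C_0^2)$ the sum is at most $C-C_0\sum_i\langle w_i,f_i\rangle$. Multiplying by $e^{-C_0t}$ and integrating gives the second bound. Inserting that bound in the inequality for general $\ell$ gives the other two. ∎

Suppose that the conclusions of Lemma 1 and the last bound in (8) hold. Suppose also that $w_i\to\sigma(t)x^{1-\lambda}$ uniformly on $\{x\ge\ell\}$ for each $\ell>0$, with $\sigma$ continuous. Cutting off a neighbourhood of the origin, we obtain
$$\frac\lambda{m_i}\langle w_i,f_i\rangle\rightharpoonup\sigma\frac\lambda{m_i}\langle x^{1-\lambda},f_i^\infty\rangle=\sigma D_i .\tag{9}$$

### 3.2 The price of filling the reservoir

Let $p<1$. Let $g$ be either $1$ or $g_\ell=2-e^{-x/\ell}$, and for $d>0$ put
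$$\varphi(x)=\int_x^\infty\frac{\eta^ag(\eta)}{d^n+\eta^n}d\eta,\qquad w^d(x)=\frac{x^{1+a}}{d^n+x^n}\le x^{1-\lambda}.$$
Direct differentiation and completion of the square give, for every real $b$,
$$\begin{aligned}L_m\varphi+\tau b\varphi'&=-gx^a\Big[\frac{nd^n}{(d^n+x^n)^2}+\frac{\tau b}{d^n+x^n}\Big]+w^d\Big(\frac\lambda mg-g'\Big)\\&\le\frac{\tau^2g}{4nd^n}\,x^ab^2+w^d\Big(\frac\lambda mg-g'\Big).\end{aligned}$$
Equality holds when
$$b=-\frac1\tau\alpha_*(x/d),\qquad\alpha_*(y)=\frac{2n}{1+y^n}.\tag{10}$$
Set $e_i=\tau^{-\kappa}\langle x^ab_i^2,f_i\rangle$ and take $d=s\delta$ with a constant $s>0$. Since $\tau^2/d^n=s^{-n}\tau^{-\kappa}$, every admissible pair satisfies
$$\frac d{dt}\tau\langle\varphi,f_i\rangle-\tau\langle\varphi,P_i\rangle\le\frac{\sup g}{4ns^n}e_i+\Big\langle w^{s\delta}\Big(\frac\lambda{m_i}g-g'\Big),f_i\Big\rangle .\tag{11}$$

We measure the reservoir by
$$\rho_i^\tau=\frac1\tau\big\langle(1+x/\delta)^{1-\lambda},f_i\big\rangle .$$
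The inequality $(1+x/\delta)^{1-\lambda}\le\tau^2x^{1-\lambda}$ gives, for a confined sequence and every $\ell>0$,
$$\rho_i^\tau(0)\le C\tau,\qquad\frac1\tau\big\langle x(1+x/\delta)^{1-\lambda},f_S\big\rangle\le\ell\rho_S^\tau+\tau\ell^{1-\lambda}\overline m .\tag{12}$$

**Lemma 3.** *Let $p<1$ and consider a confined sequence with $\mathcal E\le K\tau^\kappa$. Then (5) holds with a bounded $\rho\ge0$. For every continuous $\chi$ on $[0,\infty)\times[0,T]$ with $|\chi(y,t)|\le C(1+y)^{1-\lambda}$,*
$$\frac1\tau\langle\chi(x/\delta,t),f_i\rangle\rightharpoonup\chi(0,t)\rho_i,\qquad\frac1\tau\langle\chi(x/\delta,t),P_i\rangle\rightharpoonup\chi(0,t)(G\rho)_i .\tag{13}$$
*If $\mu_i$ denotes the limit of the measures $e_i\,dt$, then, in distributions on $(-\infty,T_*)$,*
$$\mu_i\ge4n\big(s^{1+a}\Phi_0\,j_i-s^nD_i\big)\qquad\text{for every }s>0.\tag{14}$$

*Proof.* Sum (11) over $i$, with $s=1$ and $g=g_\ell$. We have $1\le g_\ell\le2$ and $g_\ell'\ge\mathbf 1_{x\le\ell}/(3\ell)$. The quantity $Y_\ell=\tau\langle\varphi,f\rangle$ is bounded above and below by constant multiples of $\sum_i\rho_i^\tau$. Lemma 2 therefore gives $\rho_i^\tau\le C$, together with (8) for $w_i=w^\delta$. Let $\rho$ be the weak-$*$ limit of $\rho^\tau$, extended by zero after $T_\tau$.

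With $y=x/\delta$ we have $\tau^2w^\delta=y^{1+a}/(1+y^n)$. Hence, for each $\epsilon>0$,
$$|\chi(y,t)-\chi(0,t)(1+y)^{1-\lambda}|\le\epsilon(1+y)^{1-\lambda}+C_\epsilon\tau^2w^\delta .$$
It follows that $\frac1\tau\langle\chi,f_i\rangle-\chi(0,t)\rho_i^\tau$ tends to zero in $L^1(0,T_\tau)$. This proves the first limit in (13). The second follows because the infection term vanishes by (12).

Now use (7) with $d=\delta$. By the Cauchy–Schwarz inequality,
$$\langle|b_i|\mathbf 1_{x\ge\delta},f_i\rangle\le\delta^{-a/2}(\tau^\kappa e_i)^{1/2}=(\delta e_i)^{1/2},$$
so the right side of (7) tends to zero. Also $\frac1\tau\langle L_{m_i}\psi_\delta,f_i\rangle-\lambda\rho_i^\tau\to0$ in $L^1(0,T_\tau)$. This proves (5), and Lemma 1 applies.

Finally take $g=1$ in (11), so that $\tau\varphi=s^{1-\lambda}\tau^{-1}\Phi(y/s)$. Since $w^{s\delta}\le C_sw^\delta$, the limit (9) holds with $\sigma=1$. The initial value of $\tau\langle\varphi,f_i\rangle$ tends to zero by (12). Using (13), we obtain
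$$s^{1-\lambda}\Phi_0\,j_i\le\frac{\mu_i}{4ns^n}+D_i,$$
which is (14). ∎

*Proof of Theorem 1(a).* Consider any positive solution of (3) with $\rho\ge0$. Then $\sum_iM_i$ is nonincreasing, and
$$\dot m_S=-\Lambda m_S^2/\lambda-\lambda\rho_S/N_S\le0 .$$
Moreover $N_i\ge N_i(0)e^{-\gamma T}$ for $i\ne S$, where $\gamma=\max(\gamma_E,\gamma_I,\gamma_A)$. So all means are bounded by a constant depending only on the data. Choose $\overline m$ above this constant, and stop each pair when a mean reaches $\overline m$. Lemmas 3 and 1 and Remark 3.1 give the claim. ∎

*Proof of Theorem 1(b).* We may assume that $\tau^{-\kappa}\mathcal E$ converges to a finite limit. The sequence is confined with $T_\tau=T$, so (14) holds. A distribution bounded above by a measure is a Radon measure, so $j_i$ is one. Taking singular parts in (14) and letting $s\to\infty$ shows that $j_i^+$ is absolutely continuous.

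For the densities, (14) holds at a.e. $t$ for all rational $s>0$, and hence for all $s>0$. Where $j_i>0$, choose $s^{\lambda-1}=Z_*j_i/D_i$. Since $n(\Phi_0-Z_*)=(\lambda-1)\Phi_0$, this gives $\mu_i\ge c_*D_i^{1-q}(j_i^+)^q\,dt$. The means converge uniformly, so
$$\lim\tau^{-\kappa}\mathcal E\ge\sum_i\int_{[0,T)}m_i^{2p}\,d\mu_i\ge\mathcal I(z).\qquad∎$$

## 4 Construction of asymptotically optimal restrictions

The drift (10) would absorb agents at the origin. We modify it so that no atom forms and agents leave the reservoir at a prescribed rate.

### 4.1 Restrictions localized near zero contacts

A *profile* is a Lipschitz, compactly supported function $\alpha\ge0$ on $[0,\infty)$ that equals $\lambda$ near $0$. Put
$$h(y)=y^{-\lambda}\exp\Big(-\int_y^\infty\frac{\alpha(\eta)}\eta d\eta\Big),\qquad\omega_\alpha(y)=\int_0^y\frac{\eta^{a-1}\alpha(\eta)^2}{h(\eta)}d\eta .$$
The function $h$ is a positive constant near $0$, equals $y^{-\lambda}$ for large $y$, and solves $yh'+(\lambda-\alpha)h=0$. Since $a>0$, the function $\omega_\alpha$ is finite and eventually constant. Define
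$$Z=\int_0^\infty h,\qquad Z_2=\int_0^\infty h\,\omega_\alpha,\qquad Z_1=Z\omega_\alpha(\infty)-Z_2=\int_0^\infty\frac{y^{a-1}\alpha(y)^2}{h(y)}\Big(\int_0^yh\Big)dy .$$
Given positive functions $s_i,r_i\in C^1[0,T]$, set $d_i=s_i\delta$ and
$$b_i(x,t)=-\Big(\frac1\tau-\frac{Zr_id_i}{\lambda h(0)}\Big)\,\alpha\Big(\frac x{d_i}\Big).\tag{15}$$

**Proposition 4.** *Let $p<1$. Suppose that system (3), coupled with*
$$\dot\rho_i=(G\rho)_i+k_i-r_i\rho_i,\qquad k_i=s_i^{\lambda-1}D_i/Z,\qquad\rho(0)=0,\tag{16}$$
*has a solution with $z\in\mathcal X$. Then for all small $\tau$ there is an admissible pair with drift (15). These pairs satisfy $z^\tau\to z$ and*
$$\tau^{-\kappa}\mathcal E\to\sum_i\int_0^Tm_i^{2p}\Big(\frac{Zk_i}{D_i}\Big)^{q-1}\big(Z_1k_i+Z_2r_i\rho_i\big)dt .\tag{17}$$

*Proof.* Extend $s_i,r_i$ and the solution to an interval $[0,T_1]$ with $T_1>T$. We use Section 3 with $T_1$ in place of $T$. Choose $[\underline m,\overline m]\subset(0,\infty)$ containing the means of $z$ in its interior.

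*Existence.* Fix $\tau$ so small that $b_i\le0$. Take continuous functions $\hat m_i$ with values in $[\underline m,\overline m]$ and a continuous $\hat\Lambda\ge0$. Let an agent with initial law $\mathbf f^0$ follow, while in compartment $i$,
$$dX=\Big[\frac\lambda\tau\Big(1-\frac X{\hat m_i}\Big)+b_i(X,t)\Big]dt+\sqrt{2X/\tau}\,dB .$$
It passes from $S$ to $E$ at rate $\hat\Lambda X$ and then progresses at the rates in $G$, so it jumps at most three times.

A scalar equation with Lipschitz drift and $\frac12$-Hölder diffusion coefficient has a unique strong solution. The Yamada–Watanabe estimate proving this also gives continuous dependence in $L^1$ on the initial value and the drift [14]. Our solution is nonnegative, because the drift is positive at $0$. By Itô's formula, applied to $\varphi(\cdot+\epsilon)$ with $\epsilon\to0$, its law satisfies (2) with $\hat m_i,\hat\Lambda$ in place of $m_i,\Lambda$. The same argument covers the time-dependent test functions used below.

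We have $\mathbb EX\le\overline M:=\sum_iM_i(0)+\lambda T_1/\tau$, and we restrict to $\hat\Lambda\le(\beta_I+\beta_A)\overline M$. For fixed $\tau$ the second moments are bounded uniformly in $(\hat m,\hat\Lambda)$, so $\mathbf N,\mathbf M$ are equi-Lipschitz. The masses are bounded below; for $N_S$ this is Jensen's inequality in the Feynman–Kac formula. That formula, Duhamel's formula for the successive compartments and the $L^1$ estimate show that $(\mathbf N,\mathbf M)$ depends continuously on $(\hat m,\hat\Lambda)$.

Let $\Pi$ be the projection onto $[\underline m,\overline m]$. By Schauder's theorem, the map
$$(\hat m,\hat\Lambda)\mapsto\big((\Pi(M_i/N_i))_i,\ \beta_IM_I+\beta_AM_A\big)$$
has a fixed point. Testing with $\psi_d$ and letting $d\to0$ gives
$$\int_0^{T_1}\big(\lambda+\tau b_i(0,t)\big)f_i(\{0\},t)\,dt=0 .$$
The first factor is positive, so there is no atom at $0$ for a.e. $t$. We thus have an admissible pair up to the first time $T_\tau$ at which a mean reaches $\underline m$ or $\overline m$, with $T_\tau=T_1$ if there is none.

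*Bounds.* In compartment $i$ write $y=x/d_i$ and $w_i=\tau^{-2}yh(y)$. Then $w_i\le s_i^{\lambda-1}x^{1-\lambda}$, with equality beyond the support of $b_i$. Let $\omega\in C[0,\infty)\cap C^1(0,\infty)$, with $\omega$ and $y\omega'$ bounded, and put $U(y)=\int_y^\infty h\omega$. Since $yU''+(\lambda-\alpha)U'=-yh\omega'$, we have
$$\begin{aligned}\frac d{dt}\frac{\langle U,f_i\rangle}\tau-\frac{\langle U,P_i\rangle}\tau={}&\Big\langle w_i\Big(\frac\lambda{m_i}\omega-\frac{\omega'}{d_i}\Big),f_i\Big\rangle\\&+\frac1\tau\Big\langle h\omega\Big(\frac{\dot s_i}{s_i}y-\frac{Zr_i\alpha}{\lambda h(0)}\Big),f_i\Big\rangle .\end{aligned}\tag{18}$$
The last term is at most $C\rho_i^\tau$ in absolute value. By (12), the transition term is at most $C(\tau+\sum_l\rho_l^\tau)$ in absolute value.

First take $\omega=2-e^{-\delta y/\ell}$. Then $\omega'/d_i\ge c\,\mathbf 1_{x\le\ell}/\ell$, and $Y_\ell=\frac1\tau\sum_i\langle U,f_i\rangle$ is comparable to $\sum_i\rho_i^\tau$, uniformly in $\ell$. Lemma 2 gives $\rho_i^\tau\le C$, together with (8) for the present $w_i$.

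Next take $\omega=\omega_\alpha$. By (15),
$$\Big\langle\frac{w_i\omega_\alpha'}{d_i},f_i\Big\rangle=\frac{\langle x^a\alpha^2,f_i\rangle}{\tau^2d_i^{1+a}}=\big(1+O(\tau\delta)\big)\frac{e_i}{s_i^{1+a}} .$$
All other terms of (18) have bounded time integrals. Hence $\int_0^{T_\tau}e_i\,dt\le C$, and Lemmas 3 and 1 apply.

*Limit.* Take $\omega=1$ in (18), and use (9), (12) and (13). We obtain
$$Zj_i=s_i^{\lambda-1}D_i-Zr_i\rho_i\quad\text{on }(-\infty,T_*).$$
This is (16), including its initial condition. System (3), (16) is locally Lipschitz, so the limit is the given solution. By Remark 3.1, $T_\tau=T_1$ for small $\tau$, and the whole family converges.

With $\omega=\omega_\alpha$, which vanishes at $0$, the same passage to the limit gives
$$Z_2j_i=\omega_\alpha(\infty)Zk_i-s_i^{-1-a}\mu_i .$$
Therefore $\mu_i=s_i^{1+a}(Z_1k_i+Z_2r_i\rho_i)\,dt$. This measure has no atoms, so we may integrate over $[0,T]$. Since $s_i^{1+a}=(Zk_i/D_i)^{q-1}$, we obtain (17). ∎

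### 4.2 Optimization of the profile

For the function $\alpha_*$ of (10) one has $h=y^{n+a}(1+y^n)^{-2}$ and $y^{a-1}\alpha_*^2/h=4n^2y^{-n-1}$. Integration by parts gives $Z=Z_*$, and Fubini's theorem gives
$$Z_1=4n\int_0^\infty\frac{y^a\,dy}{(1+y^n)^2}=4n(\Phi_0-Z_*)=4(\lambda-1)\Phi_0 .$$
Hence $Z_1Z^{q-1}=c_*$ for $\alpha_*$.

Since $\alpha_*$ is not a profile, we approximate it. Choose profiles $\alpha_l\le\alpha_*$ that equal $\alpha_*$ on $[1/l,l]$ and are at least $\lambda$ on $[0,1]$. On $[0,1]$ the corresponding $h_l$ is nondecreasing and at most $1$. On $[1,\infty)$ it satisfies $\frac14\le y^\lambda h_l\le1$. The integrand of $Z_1$ is therefore bounded by $Cy^a$ on $[0,1]$ and by $Cy^{-n-1}$ on $[1,\infty)$. By dominated convergence,
$$Z_1Z^{q-1}\to c_*\qquad\text{as }l\to\infty.\tag{19}$$

*Proof of Theorem 1(c).* Let $\mathcal I(z)<\infty$, so that $j^+\in L^q(0,T)$. Let $\theta_\epsilon\ge0$ be a mollifier with compact support in $(0,\epsilon)$, and put
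$$\rho_i^\epsilon=\rho_i*\theta_\epsilon+\epsilon t\qquad\text{on }[0,T].$$
Then $\rho^\epsilon\to\rho$ in $L^1$, so the corresponding solutions $z^\epsilon$ of (3) converge to $z$ in $\mathcal X$. Since $j_i^\epsilon\le j_i^+*\theta_\epsilon+C\epsilon$, we have $\limsup\mathcal I(z^\epsilon)\le\mathcal I(z)$.

We may therefore assume that $\rho$ is smooth, that $\rho(0)=0$ and $\rho_i>0$ on $(0,T]$, and that $j_i>0$ near $t=0$. Then $k_i=j_i^+$ and $r_i=j_i^-/\rho_i$ are continuous, with $j_i=k_i-r_i\rho_i$ and $k_ir_i=0$.

Fix a profile, and approximate $k_i,r_i$ uniformly by smooth positive functions. For each approximation, solve the linear equation for $\rho$ in (16), then solve (3), and define $s_i=(Zk_i/D_i)^{1/(\lambda-1)}$. Proposition 4 applies to these data.

As the approximation is refined, the trajectory tends to $z$. The term containing $Z_2$ in (17) tends to zero, because $k_i^{q-1}r_i\to0$ uniformly. So the right side of (17) tends to $(Z_1Z^{q-1}/c_*)\,\mathcal I(z)$.

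By (19) and a diagonal argument, we obtain pairs with $z^\tau\to z$ and $\limsup\tau^{-\kappa}\mathcal E\le\mathcal I(z)$. Part (b) gives convergence to $\mathcal I(z)$. For each fixed choice of $\alpha,s_i,r_i$, the drift is supported in $[0,C\delta]$, and
$$|v_i|=m_i^px^{1-p}|b_i|\le C\tau^{a/(\lambda-1)-1}.$$
This tends to zero if $\lambda<1+a=3-2p$. A sufficiently slow diagonal preserves the shrinking of the supports and, in that case, of the amplitudes. ∎

## 5 Assessing the cost of containment

### 5.1 Uniform and selective weights

Fix a target $N_*$ with $N_S^\circ(T)<N_*<N_S(0)$. Let $\mathcal E_\tau^*$ be the infimum of the effort over admissible pairs with $N_S(T)\ge N_*$. Let $\mathcal E_{\tau,V}^*$ be the same infimum under the further constraint $|v_i|\le V$, with $\inf\emptyset=+\infty$. No constraint is placed on the means.

**Theorem 2.** *Let $0<V<\infty$.*

**(a)** *If $0\le p<1$, there are $c,C>0$ such that, for all small $\tau$,*
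$$c\,\tau^{(6-4p)/(\lambda-1)}\le\mathcal E_\tau^*\le C\,\tau^{(6-4p)/(\lambda-1)} .$$
*If moreover $\lambda<3-2p$, the same holds for $\mathcal E_{\tau,V}^*$.*

**(b)** *If $p=1$, then $\liminf_{\tau\to0}\mathcal E_\tau^*>0$.*

**(c)** *If $0\le p<1$ and $\lambda>3-2p$, then $\liminf_{\tau\to0}\mathcal E_{\tau,V}^*>0$.*

*Proof.* For the upper bounds, solve (3) with $\lambda\rho_S=KtM_S$ and $\rho_i=0$ for $i\ne S$. The solution is smooth and positive, and $\mathcal I(z)<\infty$. Moreover $m_S\le m_S(0)e^{-Kt^2/2}$, and $\Lambda$ is bounded independently of $K$. Hence
$$N_S(T)=N_S(0)\exp\Big(-\int_0^T\Lambda m_S\,dt\Big)>N_*$$
for large $K$, and Theorem 1(c) applies.

Suppose now that one of the lower bounds fails. Then a sequence of pairs reaches the target, with $\tau^{-\kappa}\mathcal E\to0$ in case (a) and $\mathcal E\to0$ in cases (b) and (c). Choose $[\underline m,\overline m]\subset(0,\infty)$ containing the means of $z^\circ$ in its interior, and stop each pair when a mean reaches an endpoint.

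It suffices to prove (5) with $\rho=0$. Indeed, Lemma 1 and Remark 3.1 then give $N_S(T)\to N_S^\circ(T)<N_*$, a contradiction.

In case (a), Lemma 3 holds with $\mu_i=0$. Dividing (14) by $s^{1+a}$ and letting $s\to0$ gives $j_i\le0$. The columns of $G$ sum to zero, so $\sum_i\rho_i$ is nonincreasing. It is nonnegative and vanishes for $t<0$, so $\rho=0$.

In case (b) we have $a=0$, and the Cauchy–Schwarz inequality gives $\int_0^{T_\tau}\langle|b_i|,f_i\rangle dt\le C\mathcal E^{1/2}\to0$.

In case (c) we have $|b_i|\le V_1x^{-a/2}$, with $V_1=V\underline m^{-p}$. Put
$$d=\tau^{2/a},\qquad\vartheta(x)=\exp\Big(-\frac{2V_1}a\Big(\frac dx\Big)^{a/2}\Big),\qquad\varphi(x)=\int_x^\infty\eta^{-\lambda}\vartheta(\eta) g_\ell(\eta)\,d\eta .$$
Since $x\vartheta'\ge\tau|b_i|\vartheta$, we have
$$L_{m_i}\varphi+\tau b_i\varphi'\le w\Big(\frac\lambda{m_i}g_\ell-g_\ell'\Big),\qquad w=x^{1-\lambda}\vartheta .$$
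Lemma 2 gives $\tau\langle\varphi,f\rangle\le C$ and $\int_0^{T_\tau}\langle w,f\rangle dt\le C$. On $[0,2d]$ we have $\varphi\ge cd^{1-\lambda}$, so
$$\frac1\tau f([0,2d],t)\le C\frac{d^{\lambda-1}}{\tau^2}=Cd^{\lambda-1-a}\to0 .$$
Since $a<\lambda-1$, we also have $x^{-a}\mathbf 1_{x\ge d}\le1+Cw$. By the Cauchy–Schwarz inequality,
$$\int_0^{T_\tau}\langle|b_i|\mathbf 1_{x\ge d},f_i\rangle dt\le C\mathcal E^{1/2}\to0 .$$
Now (7) yields (5) with $\rho=0$. ∎

**Remark 5.1.** Suppose that $f_i$ is replaced by $f_i^\infty$ before optimizing. Then
$$\langle b_i,f_i^\infty\rangle^2\le\langle v_i^2,f_i^\infty\rangle\,\langle W^2/x^2,f_i^\infty\rangle .$$
For $\lambda>2-2p$ the last factor is bounded near $z^\circ$. By Gronwall's lemma, a small effort then keeps the closed system close to $z^\circ$, so the least effort in the closed model is a positive constant. For $p<1$, Theorem 2(a) shows that the kinetic optimum does not converge to it.

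### 5.2 Exact constants and calibrated parameters

Theorem 1 gives the leading constant for general objectives.

**Corollary 3.** *Let $0\le p<1$. Let $\mathcal L:\mathcal X\to\mathbb R$ be continuous, and suppose that the means are bounded away from zero on each of its sublevel sets. Then, for all but countably many $L$,*
$$\lim_{\tau\to0}\tau^{-\kappa}\inf\{\mathcal E:\mathcal L(z^\tau)\le L\}=\inf\{\mathcal I(z):\mathcal L(z)\le L\}\in[0,\infty].$$

*Proof.* Call the right side $H(L)$. By Theorem 1(a) and (b), the lower limit is at least $H(L)$. By Theorem 1(c), the upper limit is at most $H(L')$ for every $L'<L$. The monotone function $H$ is continuous outside a countable set. ∎

For example, $\mathcal L=\max\{\max_tN_I/N_{\max},\ \underline m/\min_{i,t}m_i\}$ caps the epidemic peak while guaranteeing a minimal mean number of contacts.

The calibration in [3] gives $\lambda=4.9593$ for Italy and $\lambda=5.8502$ for the United Kingdom. With the uniform weight, the exponents are $\kappa\approx1.52$ and $\kappa\approx1.24$. The least effort thus vanishes faster in the more heterogeneous population. For $\lambda=5$ one has $\kappa=3/2$, $q=7/4$ and $c_*\approx2.18$. Both calibrated values exceed $3$, so by Theorem 2(c) the gain requires controls whose amplitude is unbounded as $\tau\to0$.

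## 6 Conclusion

We have determined the order by which the control effort in the kinetic SEIAR model of [3] can be reduced, for $\lambda>1$, a fixed horizon and fast contact dynamics. With the selective weight, containment always requires an effort bounded away from zero. With the uniform weight, an effort of order $\tau^{6/(\lambda-1)}$ is necessary and sufficient. When the means stay away from zero, the corresponding macroscopic problem is (3)–(4). For the uniform weight, a bound on the amplitude removes the gain if $\lambda>3$ and leaves it intact if $\lambda<3$. We have not treated bounded controls at the threshold itself, nor the range $\lambda\le1$.

These are statements about the model and its cost functional. The asymptotically optimal strategy acts on agents with almost no contacts, where the quadratic penalty charges almost nothing for prolonged isolation. The Gamma closure hides this feature. A cost functional intended for optimization at the kinetic level should therefore price isolation explicitly or, when $\lambda>3$, limit the amplitude of the control.

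## References

[1] G. Dimarco, B. Perthame, G. Toscani, M. Zanella. Kinetic models for epidemic dynamics with social heterogeneity. *J. Math. Biol.* 83 (2021), 4.

[2] L. Preziosi, G. Toscani, M. Zanella. Control of tumour growth distributions through kinetic methods. arXiv:2006.06249.

[3] G. Dimarco, G. Toscani, M. Zanella. Optimal control of epidemic spreading in presence of social heterogeneity. arXiv:2107.12180.

[4] J. Franceschi, A. Medaglia, M. Zanella. On the optimal control of kinetic epidemic models with uncertain social features. arXiv:2210.09201.

[5] M. Zanella, A. Medaglia. Control of overpopulated tails in kinetic epidemic models. arXiv:2501.05365.

[6] G. Martalò, M. Menale, G. Toscani, M. Zanella. Individual-based control of kinetic SIR-type epidemic models: containing infection heterogeneity. arXiv:2612.38794.

[7] G. Albi, G. Bertaglia, W. Boscheri, G. Dimarco, L. Pareschi, G. Toscani, M. Zanella. Kinetic modelling of epidemic dynamics: social contacts, control with uncertain data, and multiscale spatial dynamics. arXiv:2110.00293.

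[8] M. Mobilia. Does a single zealot affect an infinite group of voters? *Phys. Rev. Lett.* 91 (2003), 028701.

[9] M. Fornasier, B. Piccoli, F. Rossi. Mean-field sparse optimal control. *Phil. Trans. R. Soc. A* 372 (2014), 20130400.

[10] D. Cioranescu, F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

[11] W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4 (1978), 329–346.

[12] M. Fornasier, S. Lisini, C. Orrieri, G. Savaré. Mean-field optimal control as Gamma-limit of finite agent controls. arXiv:1803.04689.

[13] G. Ciampa, F. Rossi. Vanishing viscosity in mean-field optimal control. arXiv:2111.13015.

[14] T. Yamada, S. Watanabe. On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11 (1971), 155–167.
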